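# A Short Proof for Linear Regression with Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Koren (2012) showed that Ridge and Lasso regressors can be learned from a few attributes per example, with the same total number of attributes as under full information, up to constants. We prove both results by one short argument. At a fixed regressor, $\lceil d/k\rceil$ partially observed examples supply a complete stochastic gradient that obeys the usual full-information norm bound. A Taylor expansion then finishes the proof, with no clipping, bias estimate or second-order regret bound. The constants improve, and a high-probability bound for Lasso follows.

## 1. Introduction

A regression model is usually fitted to examples whose attributes have all been measured. When measurements are costly, the learner may have to select a few of the $d$ attributes of each example. Hazan and Koren (2012) proved that with a budget of $k+1$ attributes, the standard sample complexity bounds for Ridge and Lasso grow only by a factor $O(d/k)$.

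Their algorithms update after every example, using $k$ random attributes scaled up by $d/k$. This scaling is what makes the Lasso case difficult. It inflates the $\infty$-norm of the gradient estimate, so the basic regret bound gives the wrong dependence on $d$. Their proof therefore clips the estimate, applies a second-order bound for multiplicative weights, and controls the bias caused by clipping. We ask: *can the basic full-information analysis be used instead, unchanged?*

It can. Hold the regressor fixed for $\lceil d/k\rceil$ examples, and let each example provide a different block of $k$ gradient coordinates. Every coordinate is then estimated exactly once, so the scaling disappears. One algorithm and two short lemmas replace the two algorithms and eight lemmas of the original treatment.

| Regression | This paper | Hazan and Koren |
|---|---|---|
| Ridge | $4B^2\sqrt{\dfrac{d}{km}}$ | $4B^2\sqrt{\dfrac{2d}{km}}$ |
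| Lasso | $4B^2\sqrt{\dfrac{d\log 2d}{km}}$ | $4B^2\sqrt{\dfrac{10\,d\log 2d}{km}}$, for $m\ge\log 2d$ |

*Table 1. Expected excess risk with $m$ examples, $k+1$ attributes per example, and norm bound $B$.*

The whole proof of these bounds is in Section 3.1 and Appendix A. It uses a different algorithm from theirs. For completeness, Appendix B also gives a short proof of the bounds for their original algorithms.

### 1.1. Related work

The model goes back to Ben-David and Dichterman (1998), and linear regression in it to Cesa-Bianchi et al. (2010). The simplest earlier proof of the rates in Table 1 that we know is Hazan and Koren's own. Kukliansky and Shamir (2014) keep its design and adapt the sampling probabilities to the data.

The ingredients of our argument are known, and the contribution is the proof obtained by combining them. Murata and Suzuki (2018) concatenate gradient blocks from different examples for sparse regression under restricted strong convexity. They compute each prediction exactly by reading the support of the regressor. Acharya et al. (2021, Appendix B) collect gradient blocks at a repeated query point and then run mirror descent, for communication-limited optimization over the $\ell_1$ ball. These two schemes are the closest precedents for ours.

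We estimate the prediction from one attribute exactly as Hazan and Koren do, following Cesa-Bianchi et al. (2010) and Clarkson et al. (2012). The optimizer is dual averaging (Nesterov, 2009), with its standard potential analysis (Cesa-Bianchi and Lugosi, 2006). For Lasso it is the exponentiated gradient method of Kivinen and Warmuth (1997).

## 2. Setting and Result Statement

### 2.1. Linear regression

The learner receives $m\ge1$ independent examples $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ from an unknown distribution $\mathcal D$. Except in Section 4, the risk is
$$
L(\mathbf w)=\tfrac12\,\mathbf E\big[(\mathbf w^\top\mathbf x-y)^2\big],
\qquad\text{so that}\qquad
\nabla L(\mathbf w)=\mathbf E\big[(\mathbf w^\top\mathbf x-y)\,\mathbf x\big].
$$
The learner competes with all $\mathbf w_\star$ satisfying $\|\mathbf w_\star\|_p\le B$. We treat two cases together:

- **Ridge:** $p=2$, $q=2$, $c=1$.
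- **Lasso:** $p=1$, $q=\infty$, $c=\log 2d$.

Under *limited attribute observation* (LAO), the learner sees each label and at most $k+1$ attributes of its choice from each example, where $1\le k\le d$. Expectations are over both the data and the learner's randomness.

### 2.2. Limitations on LAO regression

Hazan and Koren show that the Ridge rate is optimal for accuracy $\varepsilon=\Omega(1/\sqrt d)$. Bullins et al. (2016) show that one attribute per example does not permit arbitrary accuracy for the squared loss, and that no fixed budget does for the absolute loss. We neither use nor reprove these lower bounds.

### 2.3. Our algorithmic results

In both cases we obtain expected excess risk at most $4B^2\sqrt{cd/(km)}$, under the same assumptions on $\mathcal D$ as Hazan and Koren. For support-vector regression they constrain the number of attributes only in expectation. In that model we show that $\lceil 4B^2d/(k\varepsilon^2)\rceil$ examples suffice for accuracy $\varepsilon$.

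## 3. An algorithm for LAO least-squares regression

Partition $[d]$ into $n=\lceil d/k\rceil\le 2d/k$ blocks of size at most $k$. The following procedure spends one example on each block.

> **Procedure 1.** $\mathtt{Grad}(\mathbf w)$
>
> For each block $I$:
>
> 1. Take a fresh example $(\mathbf x,y)$.
> 2. Draw $j\in[d]$ with probability $\pi_j=|\mathbf w[j]|^p/\|\mathbf w\|_p^p$. Observe $\mathbf x[j]$ and set $\tilde y\gets\mathbf w[j]\,\mathbf x[j]/\pi_j$. (If $\mathbf w=\mathbf 0$, just set $\tilde y\gets0$.)
> 3. For each $i\in I$, observe $\mathbf x[i]$ and set $\tilde{\mathbf g}[i]\gets(\tilde y-y)\,\mathbf x[i]$.
>
> Return $\tilde{\mathbf g}$.

The optimizer uses a smooth version of the $q$-norm:
$$
\Phi(\boldsymbol\theta)=\sqrt{1+\|\boldsymbol\theta\|_2^2}\quad\text{(Ridge)},
\qquad
\Phi(\boldsymbol\theta)=\log\sum_{i=1}^d2\cosh\boldsymbol\theta[i]\quad\text{(Lasso)}.
$$

> **Algorithm 2.** Parameters: $B,\eta>0$.
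>
> 1. Set $T\gets\lceil m/n\rceil$, $\boldsymbol\theta_1\gets\mathbf 0$ and $\mathbf w_1\gets\mathbf 0$.
> 2. For $t=1,\dots,T-1$, set
> $$\tilde{\mathbf g}_t\gets\mathtt{Grad}(\mathbf w_t),\qquad\boldsymbol\theta_{t+1}\gets\boldsymbol\theta_t-\eta\tilde{\mathbf g}_t,\qquad\mathbf w_{t+1}\gets B\,\nabla\Phi(\boldsymbol\theta_{t+1}).$$
> 3. Return $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$.

The algorithm uses $(T-1)n<m$ examples and reads at most $k+1$ attributes of each. A round takes $O(d)$ arithmetic operations if the indices $j$ are drawn by the alias method (Vose, 1991). The total is thus $O(d+km)$.

**Theorem 3.1.** *In either case, suppose that $\|\mathbf x\|_q\le1$ and $|y|\le B$ almost surely. With $\eta=\frac1B\sqrt{c/(2T)}$, Algorithm 2 returns $\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|_p\le B$, and for every $\|\mathbf w_\star\|_p\le B$,*
$$
\mathbf E[L(\bar{\mathbf w})]\le L(\mathbf w_\star)+4B^2\sqrt{\frac{cd}{km}}.
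$$

### 3.1. Analysis

We need two lemmas, both proved in Appendix A. The first says that $\mathtt{Grad}$ satisfies the same bounds as the gradient of one fully observed example. Neither $d$ nor $k$ appears in it.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, let $\|\mathbf w\|_p\le B$ and $\tilde{\mathbf g}=\mathtt{Grad}(\mathbf w)$. Then $\mathbf E[\tilde{\mathbf g}]=\nabla L(\mathbf w)$ and $\mathbf E\|\tilde{\mathbf g}\|_q^2\le4B^2$. For Lasso, $\|\tilde{\mathbf g}\|_\infty\le2B$ almost surely.*

The second is the basic full-information regret bound.

**Lemma 3.3.** *For arbitrary vectors $\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_T$, let $\boldsymbol\theta_t=-\eta\sum_{s<t}\tilde{\mathbf g}_s$ and $\mathbf w_t=B\nabla\Phi(\boldsymbol\theta_t)$. Then $\|\mathbf w_t\|_p\le B$, and for every $\|\mathbf w_\star\|_p\le B$,*
$$
\sum_{t=1}^T\tilde{\mathbf g}_t^\top(\mathbf w_t-\mathbf w_\star)\le\frac{Bc}{\eta}+\frac{B\eta}{2}\sum_{t=1}^T\|\tilde{\mathbf g}_t\|_q^2.
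$$

*Proof (of Theorem 3.1).* By Lemma 3.3 the iterates lie in the ball, and hence so does their average. Convexity of $L$ gives
$$
L(\bar{\mathbf w})-L(\mathbf w_\star)\le\frac1T\sum_{t=1}^T\nabla L(\mathbf w_t)^\top(\mathbf w_t-\mathbf w_\star).\tag{1}
$$
For the analysis only, draw $\tilde{\mathbf g}_T=\mathtt{Grad}(\mathbf w_T)$ from further independent examples. This does not affect $\bar{\mathbf w}$. Each call uses fresh examples, so Lemma 3.2 lets us replace $\nabla L(\mathbf w_t)$ by $\tilde{\mathbf g}_t$ in the expectation of (1). The two lemmas now give
$$
\mathbf E[L(\bar{\mathbf w})]-L(\mathbf w_\star)\le\frac{Bc}{\eta T}+2\eta B^3=2B^2\sqrt{\frac{2c}{T}}.
$$
The theorem follows because $T\ge m/n\ge km/(2d)$. ∎

### 3.2. A high-probability bound for Lasso

Hazan and Koren ask for high-probability versions of their guarantees. For Algorithm 2 in the Lasso case, one follows from the boundedness of the estimates.

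**Corollary 3.4.** *In the Lasso case of Theorem 3.1, for any $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
L(\bar{\mathbf w})\le L(\mathbf w_\star)+4B^2\sqrt{\frac d{km}}\Big(\sqrt{\log2d}+2\sqrt{\log(1/\beta)}\Big).
$$

*Proof.* Let $\xi_t=(\nabla L(\mathbf w_t)-\tilde{\mathbf g}_t)^\top(\mathbf w_t-\mathbf w_\star)$. By (1) and the two lemmas, the excess risk is almost surely at most $2B^2\sqrt{2c/T}+\frac1T\sum_t\xi_t$. Given the past, $\xi_t$ has mean zero and lies in an interval of length $R=8B^2$. For such variables, the Hoeffding–Azuma inequality states that $\Pr[\sum_t\xi_t>s]\le\exp(-2s^2/(TR^2))$ for all $s>0$. Take $s=B^2\sqrt{32T\log(1/\beta)}$ and use $T\ge km/(2d)$. ∎

## 4. Support-vector regression

Now let $L(\mathbf w)=\mathbf E[f(\mathbf w^\top\mathbf x-y)]$, where $f(z)=\max\{|z|-\delta,0\}$ and $\delta\ge0$. Hazan and Koren's Theorem 4.4 allows $k+6$ attributes per example *in expectation*, and reaches accuracy $\varepsilon$ with $O(d/k)\exp(O(\log^2(B/\varepsilon)))$ examples.

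Under this weaker constraint, $n$ examples yield a subgradient directly. Replace $\mathtt{Grad}(\mathbf w)$ by the following step: choose one of the next $n$ examples uniformly, read all of it, and discard the others. Return $s\mathbf x$, where $s\in[-1,1]$ is a subgradient of $f$ at $\mathbf w^\top\mathbf x-y$.

**Theorem 4.1.** *Suppose that $\|\mathbf x\|_2\le1$ and $|y|\le B$ almost surely. With this replacement, the Ridge potential and $\eta=\sqrt{2/T}$, Algorithm 2 reads at most $k$ attributes of each example in expectation. If $m\ge4B^2d/(k\varepsilon^2)$, then $\mathbf E[L(\bar{\mathbf w})]\le L(\mathbf w_\star)+\varepsilon$ for every $\|\mathbf w_\star\|_2\le B$.*

*Proof.* The expected number of attributes read from an example is at most $d/n\le k$. The returned vector has norm at most $1$, and its mean is a subgradient of $L$ at $\mathbf w$. Inequality (1) holds for subgradients, so Lemma 3.3 bounds the expected excess risk by
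$$
\frac B{\eta T}+\frac{B\eta}2=B\sqrt{\frac2T}\le2B\sqrt{\frac d{km}}\le\varepsilon.\qquad∎
$$

This implies their sample complexity bound. It relies on the budget being an expectation, and it is not an analysis of their algorithm AESVR.

## 5. Conclusions and Open Questions

The factor $d/k$ in LAO regression counts the examples needed to fill in one gradient. Once that gradient is assembled, Ridge and Lasso are ordinary stochastic optimization problems with a common proof.

Our reduction needs the examples within a round to share a distribution, whereas the original analysis also bounds expected regret on a fixed sequence of examples. It would be interesting to find an equally direct reduction for that setting. Corollary 3.4 also leaves open the corresponding bound for Algorithm 2 in the Ridge case, where $\tilde y$ has no uniform bound.

## A. Proofs

### A.1. Proof of Lemma 3.2

Fix a coordinate $i$, and let $(\mathbf x,y)$ be the example used for its block. Averaging over $j$ gives $\mathbf E[\tilde y\mid\mathbf x,y]=\mathbf w^\top\mathbf x$. Hence
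$$
\mathbf E\big[\tilde{\mathbf g}[i]\big]=\mathbf E\big[(\mathbf w^\top\mathbf x-y)\,\mathbf x[i]\big]=\nabla L(\mathbf w)[i].
$$

For Lasso, $|\tilde y|\le\|\mathbf w\|_1\|\mathbf x\|_\infty\le B$, so $|\tilde{\mathbf g}[i]|\le2B$ for every $i$.

For Ridge, $\mathbf E[\tilde y^2\mid\mathbf x,y]=\|\mathbf w\|_2^2\sum_{j:\mathbf w[j]\ne0}\mathbf x[j]^2\le B^2$. Therefore $\mathbf E[(\tilde y-y)^2\mid\mathbf x,y]\le4B^2$, and $\mathbf E[\tilde{\mathbf g}[i]^2]\le4B^2\,\mathbf E[\mathbf x[i]^2]$. The examples of all blocks have distribution $\mathcal D$, so summing over $i$ gives $\mathbf E\|\tilde{\mathbf g}\|_2^2\le4B^2\,\mathbf E\|\mathbf x\|_2^2\le4B^2$. ∎

### A.2. Proof of Lemma 3.3

In both cases $\Phi(\mathbf 0)=c$ and $\Phi(\boldsymbol\theta)\ge\|\boldsymbol\theta\|_q$. Differentiation gives, for Ridge,
$$
\nabla\Phi=\frac{\boldsymbol\theta}{\Phi},\qquad
\mathbf u^\top\nabla^2\Phi\,\mathbf u=\frac{\|\mathbf u\|_2^2-(\mathbf u^\top\nabla\Phi)^2}{\Phi},
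$$
and for Lasso,
$$
\nabla\Phi[i]=\frac{\sinh\boldsymbol\theta[i]}{\sum_j\cosh\boldsymbol\theta[j]},\qquad
\mathbf u^\top\nabla^2\Phi\,\mathbf u=\frac{\sum_i\mathbf u[i]^2\cosh\boldsymbol\theta[i]}{\sum_i\cosh\boldsymbol\theta[i]}-(\mathbf u^\top\nabla\Phi)^2.
$$
Thus $\|\nabla\Phi\|_p\le1$ and $\mathbf u^\top\nabla^2\Phi\,\mathbf u\le\|\mathbf u\|_q^2$ everywhere. The first bound gives $\|\mathbf w_t\|_p\le B$. The second, with Taylor's theorem, gives
$$
\Phi(\boldsymbol\theta_{t+1})\le\Phi(\boldsymbol\theta_t)-\frac\eta B\,\tilde{\mathbf g}_t^\top\mathbf w_t+\frac{\eta^2}2\|\tilde{\mathbf g}_t\|_q^2.
$$
Summing over $t$ and using Hölder's inequality,
$$
-\frac\eta B\sum_{t=1}^T\tilde{\mathbf g}_t^\top\mathbf w_\star
\le\|\boldsymbol\theta_{T+1}\|_q
\le\Phi(\boldsymbol\theta_{T+1})
\le c-\frac\eta B\sum_{t=1}^T\tilde{\mathbf g}_t^\top\mathbf w_t+\frac{\eta^2}2\sum_{t=1}^T\|\tilde{\mathbf g}_t\|_q^2.
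$$
Multiply by $B/\eta$ and rearrange. ∎

## B. The original algorithms

Hazan and Koren state their Theorems 3.1 and 3.4 for two specific algorithms, AERR and AELR. We prove those statements here. Nothing above depends on this appendix. The AERR argument is theirs, following Zinkevich (2003). For AELR, two scalar inequalities in the spirit of Catoni (2012) replace their regret and clipping lemmas.

Both algorithms use one example $(\mathbf x,y)$ in each of $m$ steps and return $\bar{\mathbf w}=\frac1m\sum_{t=1}^m\mathbf w_t$. At step $t$ they compute $\tilde y$ from $\mathbf w_t$ as in Procedure 1. Independently, they draw $k$ uniform indices with replacement and set
$$
\tilde{\mathbf g}_t[i]=\frac dk\,N_i\,(\tilde y-y)\,\mathbf x[i],
$$
where $N_i$ is the number of times $i$ was drawn.

- **AERR** starts in the Euclidean ball of radius $B$ and lets $\mathbf w_{t+1}$ be the projection of $\mathbf w_t-\eta\tilde{\mathbf g}_t$ onto that ball.
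- **AELR** uses $\mathbf w_t=B\nabla\Phi(\boldsymbol\theta_t)$ with the Lasso potential, where $\boldsymbol\theta_1=\mathbf 0$ and $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\operatorname{clip}(-\eta\tilde{\mathbf g}_t)$. Here $\operatorname{clip}$ truncates each entry to $[-1,1]$. The weights in their pseudocode are $\mathbf z_t^\pm[i]=e^{\pm\boldsymbol\theta_t[i]}$.

**Theorem B.1.** *Let $\mathcal D$ and $\mathbf w_\star$ be as in Theorem 3.1, and let $G^2=8B^2d/k$. For every $\eta>0$ we have $\|\bar{\mathbf w}\|_p\le B$, and $\mathbf E[L(\bar{\mathbf w})]-L(\mathbf w_\star)$ is at most*
$$
\frac{2B^2}{\eta m}+\frac{\eta G^2}2\quad\text{for AERR},
\qquad
\frac{B\log2d}{\eta m}+\eta BG^2\quad\text{for AELR}.
$$

The step sizes $\eta=\sqrt{k/(2dm)}$ and $\eta=\frac1{4B}\sqrt{2k\log(2d)/(5dm)}$, respectively, give the last column of Table 1.

The second step size is the one used in Hazan and Koren's proof. Their theorem statement has $4B^2$ in place of $4B$, which is a misprint. Indeed, take $d=k=1$, $(\mathbf x,y)=(1,B)$ and $m=1000$, and let $B\to\infty$. The printed step size gives $\bar{\mathbf w}/B\to0$, so the excess risk is $(\frac12-o(1))B^2$, above the stated bound.

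*Proof.* All iterates lie in the ball. Write $\mathbf g_t=\nabla L(\mathbf w_t)$, and let $\mathbf E_t$ condition on the steps before $t$. The factor $\frac dkN_i$ has mean $1$ and second moment $1+(d-1)/k\le2d/k$. The calculation in A.1 therefore gives
$$
\mathbf E_t[\tilde{\mathbf g}_t]=\mathbf g_t,\qquad
\mathbf E_t\big[\tilde{\mathbf g}_t[i]^2\big]\le G^2\,\mathbf E\big[\mathbf x[i]^2\big].
$$
For each algorithm we find $P_t\ge0$ and a constant $V$ such that
$$
\mathbf E_t[P_{t+1}]\le P_t-\eta\,\mathbf g_t^\top(\mathbf w_t-\mathbf w_\star)+\eta^2V.\tag{2}
$$
Summing (2) and applying (1) with $T=m$ then bounds the expected excess risk by $P_1/(\eta m)+\eta V$.

For AERR take $P_t=\frac12\|\mathbf w_t-\mathbf w_\star\|_2^2$, so that $P_1\le2B^2$. Projection does not increase the distance to $\mathbf w_\star$, so expanding the square gives (2) with $V=G^2/2$.

For AELR take $P_t=B\Phi(\boldsymbol\theta_t)-\boldsymbol\theta_t^\top\mathbf w_\star\ge0$, so that $P_1=B\log2d$. Every real $u$ satisfies
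$$
e^{\operatorname{clip}(u)}\le1+u+\tfrac34u^2,
\qquad
|u-\operatorname{clip}(u)|\le\tfrac14u^2.
$$
On $[-1,1]$ the first inequality follows from the exponential series and $e-2<\frac34$. Beyond either endpoint, its left side is constant and its right side increases with $|u|$. The second follows from $|u|-1\le u^2/4$.

Put $\mathbf u=-\eta\tilde{\mathbf g}_t$. The first inequality, applied to $\pm\mathbf u[i]$, gives
$$
\cosh\boldsymbol\theta_{t+1}[i]\le\big(1+\tfrac34\mathbf u[i]^2\big)\cosh\boldsymbol\theta_t[i]+\mathbf u[i]\sinh\boldsymbol\theta_t[i].
$$
Sum over $i$, divide by $\sum_i\cosh\boldsymbol\theta_t[i]$, and use $\log a\le a-1$ to get
$$
B\,\mathbf E_t\big[\Phi(\boldsymbol\theta_{t+1})-\Phi(\boldsymbol\theta_t)\big]\le-\eta\,\mathbf g_t^\top\mathbf w_t+\tfrac34\eta^2BG^2.
$$
The second inequality and $\|\mathbf w_\star\|_1\le B$ give
$$
-\mathbf E_t\big[(\boldsymbol\theta_{t+1}-\boldsymbol\theta_t)^\top\mathbf w_\star\big]\le\eta\,\mathbf g_t^\top\mathbf w_\star+\tfrac14\eta^2BG^2.
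$$
Adding the last two bounds yields (2) with $V=BG^2$. ∎
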